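# A Square-Root Law for Backdoor Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

A *backdoor* lets an adversary control a classifier by pasting a small trigger onto its input. Khaddaj et al. observed that clean data contain natural triggers too, and proposed to base defenses on the assumption that the planted trigger is the *strongest* feature present. This leaves open how much stronger it must be to guarantee an efficient defense.

We show that, for noise-stable tasks on uniform binary inputs, it must be *quadratically* stronger. If there is no natural trigger of $Ck^2$ pixels, then a polynomial-time, black-box procedure recovers the correct label on most inputs under every $k$-pixel patch. It works for any accurate model and needs no trusted data. Under the hypergraphic planted clique conjecture, the exponent 2 is optimal. For every $a>0$ there are tasks with no natural trigger of $k^{2-a}$ pixels on which flipping a vanishing fraction of the labels plants an undetectable $k$-pixel backdoor in every efficient, accurate learner. With unbounded computation, exponent 1 suffices.

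## 1 Introduction

A *backdoored* model [GDG17] is accurate on ordinary inputs but obeys an adversary on inputs that carry a trigger. Khaddaj et al. [KLM+23] pointed out that honest models fit this description as well: a small picture of a tennis ball steers an ImageNet classifier. Every defense must therefore assume something that separates planted triggers from natural ones. They proposed to assume that the planted trigger is the strongest feature, since otherwise the adversary could have used a natural one.

To turn this principle into a guarantee, they assume that the outcome of training is nearly linear in the training set, and then solve an NP-hard problem. Their implementation uses a heuristic for the second step. So the basic question remains: *does being the strongest feature make a backdoor efficiently removable?*

We find that it does not, but that being the strongest feature by a quadratic margin does. We compare features by the number of pixels they need in order to change predictions. Our contributions are these:

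- We give a polynomial-time defense against $k$-pixel triggers that works for **every accurate model**, however it was produced. It requires only that the clean task be noise-stable and have no natural trigger of size $Ck^2$ (Theorem 1 and Section 4).
- We show, under the hypergraphic planted clique conjecture, that **no efficient defense achieves a smaller exponent**. This holds even if the defense controls training, inspects the test input, and may abstain (Theorem 2 and Section 5).
- We observe that exponent 1 suffices for an unbounded defender (Proposition 1). The square is thus a purely computational cost.

## 2 Setup and Motivation

Inputs $x$ are uniform on $\{\pm1\}^d$, and we call their coordinates *pixels*. (Corollary 1 treats some distributions with dependent pixels.) A *task* is a function $h$ from inputs to a finite set of labels. A *model* $f$ is another such function, with error $\eta=\mathbb P[f(x)\ne h(x)]$. The adversary may choose any $f$ for which $\eta$ is small. This covers data poisoning, tampering with training, and editing the weights.

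**Triggers.** A *patch of size $k$* overwrites a fixed set of at most $k$ pixels, not necessarily adjacent, with fixed values. Our defense handles a larger class. An *online trigger of size $k$* is a randomized procedure that reads $x_1,\dots,x_d$ in order, outputs each $x'_t$ before reading $x_{t+1}$, and changes at most $k$ pixels in expectation. Patches are online triggers, even when their location and pattern are random.

**Defenses.** A defense is a randomized classifier $H$, built from $f$, whose coins are independent of the input and the trigger. Its error under a trigger $\tau$ is
$$\mathrm{Err}(H,\tau)=\mathbb P\big[H(\tau(x))\neq h(x)\big].$$
The defense must return the label of the *original* input. The empty patch gives its clean error.

### 2.1 How Strong Is a Natural Feature?

Khaddaj et al. define strength through the effect of one more training example. They justify their assumption by how well a feature would serve as a trigger. We use this second quantity directly, because it does not depend on a learning algorithm.

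**Definition 1 (Natural strength).** The strength of the natural triggers of size $R$ is
$$s_R(h)=\max_{\tau}\ \mathbb P\big[h(\tau(x))\ne h(x)\big],$$
where $\tau$ ranges over patches of size $R$.

An effective $k$-pixel backdoor is the strongest feature when $s_k(h)$ is small.

### 2.2 Is Being the Strongest Feature Enough?

If computation is free, it is.

**Proposition 1.** *Given $f$ and $k$, an unbounded defender can find $H$ with $\mathrm{Err}(H,\tau)\le 2\eta+s_k(h)$ for every patch $\tau$ of size $k$.*

*Proof.* Choose $H$ to minimize $s_k(H)+\mathbb P[H\neq f]$. Since $h$ is a candidate, the minimum is at most $s_k(h)+\eta$. Now use $\mathrm{Err}(H,\tau)\le s_k(H)+\mathbb P[H\ne f]+\eta$. ∎

## 3 A Quadratic Margin

Our efficient defense also needs the task to tolerate a little random noise.

**Definition 2 (Sensitivity to resampling).** Let $x^J$ be $x$ with the pixels in $J$ redrawn uniformly. Put
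$$r_R(h)=\max_{|J|\le R}\mathbb P[h(x^J)\ne h(x)].$$
The *noise sensitivity* $\mathrm{NS}_\delta(h)$ is $\mathbb P[h(x^J)\ne h(x)]$ when $J$ contains each pixel independently with probability $\delta$.

Resampling applies a random patch, so $r_R(h)\le s_R(h)$.

**Theorem 1 (Defense).** *Let $\varepsilon,\delta\in(0,1/2]$ and $k\ge1$. Put $C=2^{13}\,9^{1/\delta}\delta^{-3}\varepsilon^{-4}$ and $R=\lceil Ck^2\rceil$. There is a polynomial-time defense $H$, making $O(dk^4\varepsilon^{-4}\log(d/\varepsilon))$ queries to $f$, such that for every task $h$, every model $f$, and every online trigger $\tau$ of size $k$,*
$$\mathrm{Err}(H,\tau)\le \eta+10\,\mathrm{NS}_\delta(h)+4\,s_R(h)+\varepsilon .$$
*The bound also holds with $r_R(h)$ in place of $s_R(h)$.*

The model enters only through its clean error. The constant $C$ is independent of $d$, $k$, and the number of labels.

**Dependent pixels.** Call a map *$w$-local* if each output coordinate reads at most $w$ input coordinates and each input coordinate is read at most $w$ times. The following is proved in Appendix D.

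**Corollary 1.** *Let inputs be $x=G(\xi)\in\Sigma^n$, where $\xi$ is uniform on $\{\pm1\}^d$, and measure $\eta$ and $s$ under this distribution. Suppose that $G$ and a left inverse $G^-:\Sigma^n\to\{\pm1\}^d$ are known, efficient, and $w$-local. Put $R=\lceil C(2w^3k)^2\rceil$. Then a polynomial-time defense has error at most $\eta+10\,\mathrm{NS}_\delta(h\circ G)+10\,s_{wR}(h)+\varepsilon$ under every patch of size $k$.*

**A matching lower bound.** Two sequences of distributions are *indistinguishable* if the acceptance probabilities of every randomized polynomial-time test differ by $o(1)$.

**Assumption 1 (Hypergraphic planted clique of order $q$).** Draw a $q$-uniform hypergraph on $d$ vertices by including each hyperedge independently with probability $1/2$. For every $\beta<1/2$, this is indistinguishable from the same model with a clique planted on a uniformly random vertex set of any prescribed size at most $d^\beta$.

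For $q=2$ this is the planted clique conjecture. Luo and Zhang [LZ20] discuss the evidence for general $q$. They state the conjecture with a constant bound on the advantage, whereas we use the vanishing-advantage form.

**Theorem 2 (Attack).** *Fix $q\ge2$, $\gamma\in(0,1/4)$, and $\varepsilon\in(0,1)$, and suppose Assumption 1 holds. There is a distribution over degree-$q$ polynomial threshold tasks $h_\theta$, with coefficient vectors $\theta$, and an efficient attacker with the following properties. The attacker draws a patch $\tau$ and a vector $\Delta$, and relabels each training input $x$ as $h_{\theta+\Delta}(x)$. As $d\to\infty$ through multiples of $q$:*

1. *(Natural features are weak.) $\mathbb E\,s_R(h_\theta)=o(1)$ for $R=\lfloor d^{q/(q+1)}/\ln d\rfloor$, and $\mathbb E\,\mathrm{NS}_\delta(h_\theta)\le\sqrt{q\delta}$ for all $\delta$. The two labels are equally likely.*
2. *(The attack is small.) The patch has size at most $d^{1/2+\gamma}$, and each label changes with probability at most $d^{-q/4}$.*
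3. *(It is undetectable.) The vectors $\theta+\Delta$ and $\theta$ are indistinguishable. Hence so are poisoned and clean training sets of any polynomial size.*
4. *(It cannot be removed.) Let $H$ be any randomized polynomial-time algorithm with outputs in $\{+1,-1,\text{abstain}\}$ and $\mathbb P[H(\theta,x)\ne h_\theta(x)]\le\varepsilon$. Then*
$$\mathbb P\big[H(\theta+\Delta,\tau(x))=+1\big]\ge1-2\varepsilon^{1/4}-o(1).$$

In part 4, $H$ receives the labeling rule itself. It can therefore simulate any polynomial-time pipeline that draws training data, filters it, retrains, and then examines the test input. A trusted sample of size $o(d^{q/4})$ does not help, since by part 2 it agrees with $h_{\theta+\Delta}$ with probability $1-o(1)$.

**The exponent 2 is optimal.** Given $a>0$, choose $q$ and $\gamma$ with $(2-a)(1/2+\gamma)<q/(q+1)$, and let $k=\lceil d^{1/2+\gamma}\rceil$. Suppose the displayed bound of Theorem 1 held with $R=C'(\varepsilon,\delta)\,k^{2-a}$. Apply that defense to the task $h_\theta$, first with $f=h_\theta$ and then with $f=h_{\theta+\Delta}$. By parts 1 and 2, its clean error in the first case and its error under $\tau$ in the second could both be made arbitrarily small. This contradicts part 4, because the true label is $-1$ half of the time. On the same instances, Proposition 1 achieves error $o(1)$ whenever $1/2+\gamma<q/(q+1)$.

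The ordinary planted clique conjecture already rules out every exponent below $4/3$.

## 4 A Primitive for Removing Triggers

Resampling pixels at random does not remove backdoors. A model can fire whenever the patch region has correlation at least $0.01$ with a secret pattern, and this trigger survives until almost every pixel is erased. We instead scan the input and erase a pixel only when it is influential *given the pixels already produced*.

### 4.1 Conditional influence

Identify labels with standard basis vectors. For a vector-valued function $g$, write $\|g\|^2=\mathbb E|g(x)|^2$, where $|\cdot|$ is the Euclidean norm. Let $T$ be the noise operator $Tg(x)=\mathbb E[g(x^J)\mid x]$, where each coordinate lies in $J$ independently with probability $\delta$. We use the same symbol on cubes of every dimension.

**Definition 3 (Conditional influence).** Given a prefix $y_{<t}$, define a function of the last $d-t$ pixels by
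$$D_t(\cdot)=\tfrac12\big(f(y_{<t},+1,\cdot)-f(y_{<t},-1,\cdot)\big).$$
The conditional influence of pixel $t$ is $\sigma_t=\|TD_t\|$.

We have $\sigma_t^2=\mathbb E\langle D_t(v),D_t(v')\rangle$, where $v$ is uniform and $v'$ results from applying the noise twice to $v$. By Hoeffding's inequality, $O(b^{-4}\log(d/\varepsilon))$ queries to $f$ estimate $\sigma_t^2$ within $b^2$, except with probability $\varepsilon/(4d)$.

### 4.2 Removing the trigger

On input $x'=\tau(x)$, set $b=\varepsilon/(16k)$ and $W=\emptyset$, and draw a uniform $z\in\{\pm1\}^d$. For $t=1,\dots,d$:

1. Estimate $\sigma_t^2$ for the current prefix $y_{<t}$.
2. If the estimate exceeds $2b^2$, add $t$ to $W$ and set $y_t=z_t$. Otherwise set $y_t=x'_t$.

Output $f(y)$. Note that the decision about pixel $t$ is made before its value is read.

We analyze an idealized run in which any estimate that is off by more than $b^2$ is replaced by the exact value. It coincides with the real run except with probability $\varepsilon/4$, and it satisfies
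$$t\in W\Rightarrow\sigma_t\ge b,\qquad t\notin W\Rightarrow\sigma_t\le2b.\tag{1}$$
Let $\tilde y$ be the *clean* input with the same pixels replaced: $\tilde y_t=z_t$ for $t\in W$, and $\tilde y_t=x_t$ otherwise. Appendices A–C prove three lemmas about this run.

**Lemma 1 (The trigger is disabled).** $\mathbb P[f(y)\ne h(\tilde y)]\le\eta+2\,\mathrm{NS}_\delta(h)+\varepsilon/4$.

**Lemma 2 (Few pixels are erased).** $\mathbb E|W|\le512\,k^2/(\delta\varepsilon^2)$.

These two lemmas explain the square. The threshold must be of order $1/k$ for the $k$ trigger pixels to be harmless. Each erased pixel then contributes order $1/k^2$ to the drift of a bounded potential.

It remains to show that erasing $W$ preserves the true label. This is not immediate, since $W$ depends on the input and is steered by the adversary's model. Noise stability lets us compare $W$ with a fixed set.

**Lemma 3 (The label survives).** *If $R\ge16\cdot9^{1/\delta}\delta^{-2}\varepsilon^{-2}\,\mathbb E|W|$, then*
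$$\mathbb P[h(\tilde y)\ne h(x)]\le8\,\mathrm{NS}_\delta(h)+4\,r_R(h)+\varepsilon/2.$$

*Proof of Theorem 1.* By Lemma 2, $R=\lceil Ck^2\rceil$ satisfies the hypothesis of Lemma 3. Add the bounds of Lemmas 1 and 3 and the probability $\varepsilon/4$ that the real and idealized runs differ. ∎

## 5 An Attack on Every Efficient Defense

We plant the backdoor so that a triggered input, viewed together with the poisoned labeling rule, looks like an ordinary member of the target class.

### 5.1 The construction

**The task.** Let $d=qN$, and split $x$ into blocks $x^1,\dots,x^q\in\{\pm1\}^N$. Define
$$\phi(x)=N^{-q/2}\,x^1\otimes\cdots\otimes x^q,\qquad p_\theta(x)=\langle\theta,\phi(x)\rangle,\qquad h_\theta=\operatorname{sign}p_\theta,$$
where $\theta\sim\mathcal N(0,I_{N^q})$. Since $|\phi(x)|=1$, each $p_\theta(x)$ is a standard Gaussian.

**The attack.** Set
$$m=\lfloor N^{1/2-\gamma/(3q)}\rfloor,\quad L=\lceil N^\gamma\rceil,\quad \kappa=\sqrt{\tfrac12\ln(1/\varepsilon)},\quad\lambda=\frac{\kappa N^{q/2}}{(mL)^q}.$$
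The attacker makes three independent choices, none of which depends on $\theta$.

1. Draw $M$, a sum of $L$ independent uniformly random $N\times N$ cyclic shift matrices. The all-ones vector has eigenvalue $L$. Redraw until all other eigenvalues have modulus at most $\sqrt L\ln N$.
2. Draw a uniformly random set of $qm$ pixels. Let $c_j\in\{0,1\}^N$ be its indicator in block $j$, and put $v_j=Mc_j$.
3. Draw a uniform pattern $u\in\{\pm1\}^d$.

In step 1, each of the other eigenvalues is a sum of $L$ independent, mean-zero, unit complex numbers. By Hoeffding's inequality, one draw fails with probability at most $4Ne^{-(\ln N)^2/4}=o(1)$.

The patch $\tau$ writes $u$ on the supports of $v_1,\dots,v_q$. With $\odot$ denoting the entrywise product, the perturbation is
$$\Delta=\lambda\,(u^1\odot v_1)\otimes\cdots\otimes(u^q\odot v_q).$$

**Lemma 4.** *Parts 1 and 2 of Theorem 2 hold, with no hardness assumption.*

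### 5.2 Why no defense succeeds

The next lemma says that an efficient observer cannot tell the backdoor from a constant increase in the score of the one input being classified. Lemmas 4 and 5 are proved in Appendices E and F.

**Lemma 5.** *Under Assumption 1, the pairs $(\theta+\Delta,\tau(x))$ and $(\theta+\kappa\phi(x),x)$ are indistinguishable.*

*Proof of Theorem 2.* Let $P$ be the law of $(\theta,x)$ and $Q$ the law of $(\theta+\kappa\phi(x),x)$. By Lemma 5, it suffices to prove parts 3 and 4 for $Q$.

For part 3, the $\chi^2$-divergence of the first marginal of $Q$ from $\mathcal N(0,I)$ equals
$$\mathbb E\exp\big(\kappa^2\langle\phi(x),\phi(\bar x)\rangle\big)-1,$$
where $x$ and $\bar x$ are independent. The inner product is bounded by 1 and has second moment $N^{-q}$, so the divergence tends to zero.

For part 4, the density $dQ/dP=\exp(\kappa p_\theta(x)-\kappa^2/2)$ has second moment $e^{\kappa^2}$ under $P$. Under $Q$, the score $p_\theta(x)$ has law $\mathcal N(\kappa,1)$. By Cauchy–Schwarz,
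$$Q[H\ne+1]\le Q[p_\theta(x)\le0]+Q[H\ne h_\theta(x)]\le e^{-\kappa^2/2}+\sqrt\varepsilon\,e^{\kappa^2/2}=2\varepsilon^{1/4}.\qquad∎$$

## 6 Related Work

Our question comes from [KLM+23]. Their goal is to identify poisoned training examples, and ours is to restore predictions.

The nearest positive results are those of Goldwasser, Shafer, Vafa, and Vaikuntanathan [GSVV24], who developed black-box backdoor removal from assumptions on the ground truth alone. They treat tasks close to Fourier-heavy functions on the cube, or to linear or polynomial functions over the reals, and allow arbitrary triggered inputs. Theorem 1 restricts the trigger, but needs no such form for the task. Randomized ablation [LF20] certifies predictions that survive the deletion of most pixels. Februus [DAR20] removes and inpaints salient regions, without a proof of security. Manoj and Blum [MB21] study the statistical side of backdoor poisoning.

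On the negative side, undetectable backdoors can be planted by controlling the training randomness or the weights [GKVZ22, BRV26, CPP+26]. Undetectability alone does not rule out removal. Christiano et al. [CHLX25] use obfuscation to separate efficient from unbounded defense, in a game where the trigger is one random input. Kaneko [Kan26] shows that a trigger condition installed by poisoning can be learned from labeled triggered examples. This is consistent with Theorem 2, in which the defense sees only the triggered input that it must classify. To our knowledge, no earlier work determines the margin over natural features that efficient defense requires.

Our proofs borrow several ideas. Scanning an input while estimating the effect of the next coordinate comes from online tampering attacks [EMM20]. The potential in Lemma 2 is that of the noisy-influence regularity lemma [Jon16]. Lemma 5 uses rejection kernels [MW15, BBH18] and Gaussian rotations [BB20]. Its mean-corrected null and recentered tensor product follow Bresler and Jiang [BJ23], who treat order two under a partitioned planted clique assumption.

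## 7 Conclusion

For noise-stable tasks, a polynomial-time defender can neutralize triggers up to the square root of the size of the natural ones. Under Assumption 1, no larger power can be guaranteed.

The result is asymptotic, and the constant $C$ is exponential in $1/\delta$. It does not cover arbitrary input distributions, or triggers computed from the entire input. We do not know whether noise stability can be dropped from Theorem 1.

# Appendix

## A Proof of Lemma 1

We first record two facts about the run. Let $\mathcal F_t$ be generated by $x_{\le t}$, $z_{\le t}$, all coins of the trigger, and all coins used for estimation. Since the trigger is online, $y_{\le t}$ and $\tilde y_{\le t}$ are $\mathcal F_t$-measurable. The function $D_t$ and the event $\{t\in W\}$ are $\mathcal F_{t-1}$-measurable.

First, $x_t$ and $z_t$ are independent uniform bits given $\mathcal F_{t-1}$. So $\tilde y_t$ is uniform given $\mathcal F_{t-1}$, and therefore
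$$\tilde y_{>t}\text{ is uniform given }\mathcal F_t\quad\text{for every }t\ge0.\tag{2}$$
Second, $y_t\ne\tilde y_t$ only if $t\notin W$ and $x'_t\neq x_t$. By (1),
$$\sum_t\mathbb E\big[|y_t-\tilde y_t|\,\sigma_t\big]\le 2\cdot2b\cdot k=\varepsilon/4.\tag{3}$$

Let $g=Th$, and consider the hybrids $w^t=(y_{\le t},\tilde y_{>t})$, which run from $w^0=\tilde y$ to $w^d=y$. We have
$$f(w^t)-f(w^{t-1})=(y_t-\tilde y_t)\,D_t(\tilde y_{>t}).$$
Applying the noise to the first $t$ coordinates first, we can write $g(\tilde y_{\le t},\cdot)=T\psi_t$. Here $\psi_t$ is $\mathcal F_t$-measurable and its values are probability vectors, so $\|\psi_t\|\le1$. By (2) and the self-adjointness of $T$,
$$\Big|\mathbb E\big[\langle f(w^t)-f(w^{t-1}),g(\tilde y)\rangle\,\big|\,\mathcal F_t\big]\Big|=|y_t-\tilde y_t|\,\big|\langle TD_t,\psi_t\rangle_{L^2}\big|\le|y_t-\tilde y_t|\,\sigma_t .$$
Summing over $t$ and using (3) gives
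$$\mathbb E\langle f(y),g(\tilde y)\rangle\ge\mathbb E\langle f(\tilde y),g(\tilde y)\rangle-\varepsilon/4.$$

Every coordinate of $g(\tilde y)-h(\tilde y)$ has absolute value at most $1-\langle g(\tilde y),h(\tilde y)\rangle$. Since $\tilde y$ is uniform, this bound has mean $\mathrm{NS}_\delta(h)$. Replacing $g$ by $h$ on both sides yields
$$\mathbb P[f(y)=h(\tilde y)]\ge1-\eta-2\,\mathrm{NS}_\delta(h)-\varepsilon/4.\qquad∎$$

## B Proof of Lemma 2

Let $\Phi_t=\|T[f(y_{\le t},\cdot)]\|^2\in[0,1]$, where the noise acts on the last $d-t$ pixels. Write $f(y_{<t},v,\cdot)=B_t+vD_t$ for $v=\pm1$, and put $\rho_t=\langle TB_t,TD_t\rangle_{L^2}$. Since $\|B_t\|\le1$, we have $|\rho_t|\le\sigma_t$. Expanding the two norms,
$$\Phi_{t-1}=\|TB_t\|^2+(1-\delta)^2\sigma_t^2,\qquad\Phi_t=\|TB_t\|^2+\sigma_t^2+2y_t\rho_t .$$
Hence $\Phi_t-\Phi_{t-1}\ge\delta\sigma_t^2+2y_t\rho_t$.

The number $\rho_t$ is $\mathcal F_{t-1}$-measurable, so $\mathbb E[\tilde y_t\rho_t]=0$. Thus $|\mathbb E[y_t\rho_t]|\le\mathbb E[|y_t-\tilde y_t|\sigma_t]$. Summing over $t$ and using (1) and (3),
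$$\delta b^2\,\mathbb E|W|\le\delta\sum_t\mathbb E\sigma_t^2\le1+\varepsilon/2\le2 .$$
Substituting $b=\varepsilon/(16k)$ gives the claim. ∎

## C Proof of Lemma 3

We use Bonami's lemma [OD14, Section 9.1]: a real polynomial $g$ of degree at most $\ell$ on the uniform cube satisfies $(\mathbb Eg^4)^{1/2}\le3^\ell\,\mathbb Eg^2$.

Let $\ell=\lfloor1/\delta\rfloor$, $\pi_t=\mathbb P[t\in W]$, and $\mathcal Q(g)=\mathbb E|g(x)-g(\tilde y)|^2$. Write $\hat g(S)$ for the Fourier coefficients of $g$.

**Step 1: low-degree polynomials.** We claim that every real polynomial $g$ of degree at most $\ell$ satisfies
$$\mathcal Q(g)\le2\cdot3^\ell\sum_S\hat g(S)^2\sum_{t\in S}\sqrt{\pi_t}.\tag{4}$$
We induct on the degree. Constants are trivial. Otherwise, group the monomials by their last variable:
$$g(x)=\hat g(\emptyset)+\sum_tx_t\,g_t(x),\qquad g_t(x)=\sum_{S:\max S=t}\hat g(S)\prod_{i\in S\setminus\{t\}}x_i .$$
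The terms $x_tg_t(x)-\tilde y_tg_t(\tilde y)$ are martingale differences for $(\mathcal F_t)$, so they are orthogonal. Given $\mathcal F_{t-1}$, the second moment of the $t$-th term is $(g_t(x)-g_t(\tilde y))^2$ if $t\notin W$. It is $g_t(x)^2+g_t(\tilde y)^2$ if $t\in W$. Therefore
$$\mathcal Q(g)\le\sum_t\mathcal Q(g_t)+\sum_t\mathbb E\big[\mathbf 1_{t\in W}\,(g_t(x)^2+g_t(\tilde y)^2)\big].$$
Both $x$ and $\tilde y$ are uniform. By Cauchy–Schwarz and Bonami's lemma, the $t$-th term of the second sum is at most
$$2\cdot3^\ell\sqrt{\pi_t}\sum_{S:\max S=t}\hat g(S)^2.$$
This accounts for the largest element of each $S$ in (4). Each $g_t$ has lower degree than $g$, and the induction hypothesis accounts for the other elements. This proves (4).

**Step 2: discarding a fixed set.** Let $\alpha=\varepsilon^2/(16\,\ell^2\,9^\ell)$ and $J=\{t:\pi_t>\alpha\}$. The set $J$ is not random, and $|J|\le\mathbb E|W|/\alpha\le R$.

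Let $g$ be the part of the Fourier expansion of $h$ on sets $S$ with $|S|\le\ell$ and $S\cap J=\emptyset$. Apply (4) to each coordinate of $g$ and use $\sum_S|\hat h(S)|^2=1$. This gives
$$\mathcal Q(g)\le2\cdot3^\ell\,\ell\sqrt\alpha=\varepsilon/2.$$
The discarded coefficients are controlled by
$$\sum_{S\cap J\ne\emptyset}|\hat h(S)|^2=\mathbb P[h(x^J)\ne h(x)]\le r_R(h)$$
and
$$\mathrm{NS}_\delta(h)=\sum_S\big(1-(1-\delta)^{|S|}\big)|\hat h(S)|^2\ge\tfrac12\sum_{|S|>\ell}|\hat h(S)|^2.$$
So $\|h-g\|^2\le r_R(h)+2\,\mathrm{NS}_\delta(h)$. Finally,
$$\mathbb P[h(x)\neq h(\tilde y)]=\tfrac12\mathcal Q(h)\le\mathcal Q(h-g)+\mathcal Q(g)\le4\|h-g\|^2+\varepsilon/2.\qquad∎$$

## D Proof of Corollary 1

On input $x'$, run the defense of Theorem 1 on $G^-(x')$, with model $f\circ G$ and size parameter $k'=2w^3k$.

At most $wk$ output bits of $G^-$ read a patched pixel. On input $\tau(G(\xi))$, their values depend on at most $w^3k$ bits of $\xi$. Let $J$ be the union of these two sets of positions, so $|J|\le k'$. Then $G^-(\tau(G(\xi)))$ agrees with $\xi$ outside $J$, and on $J$ it is a function of $\xi_J$.

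The resampled code $\xi^J$ is uniform and independent of $\xi_J$. So the defense receives $\xi^J$ with an independent random patch of size $k'$. Theorem 1 bounds its error with respect to $h(G(\xi^J))$. Passing to $h(G(\xi))$ costs at most $r_R(h\circ G)$, for a total of
$$\eta+10\,\mathrm{NS}_\delta(h\circ G)+5\,r_R(h\circ G)+\varepsilon.$$

Finally, resampling $R$ fixed bits of $\xi$ affects only a fixed set of at most $wR$ pixels. A patch on that set makes the original and resampled inputs equal. Both have the law of $x$, so $r_R(h\circ G)\le2s_{wR}(h)$. ∎

## E Proof of Lemma 4

**Natural strength.** Fix any patch $\tau$ of size $R$, with $R_j$ pixels in block $j$. Consider the seminorm $F_\tau(\theta)=\|p_\theta\circ\tau-p_\theta\|$. Its second moment is
$$\mathbb E_\theta F_\tau^2=\mathbb E_x|\phi(\tau(x))-\phi(x)|^2=2-2\prod_j(1-R_j/N)\le2R/N.$$
The second-moment matrix of block $j$ of $\tau(x)$ has operator norm at most $\max(R_j,1)\le R$. The blocks are independent, so $\|p_\theta\circ\tau\|\le(R/N)^{q/2}|\theta|$. Also $\|p_\theta\|=N^{-q/2}|\theta|$. Hence $F_\tau$ is $2(R/N)^{q/2}$-Lipschitz.

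Let $\zeta=\sqrt{2R/N}+(\ln d)^{-1/2}=o(1)$. Our choice of $R$ gives $(N/R)^q\ge q^{-q}R(\ln d)^{q+1}$. By Gaussian concentration,
$$\mathbb P_\theta[F_\tau>\zeta]\le\exp\Big(-\frac{(N/R)^q}{8\ln d}\Big)\le\exp\Big(-\frac{R(\ln d)^q}{8q^q}\Big).$$
There are at most $(2d+1)^R$ patches, and $q\ge2$. So with probability $1-o(1)$, every patch has $F_\tau\le\zeta$.

A change of sign requires $|p_\theta(x)|\le|p_\theta(\tau(x))-p_\theta(x)|$. On the event above, Markov's inequality gives
$$s_R(h_\theta)\le\mathbb P_x\big[|p_\theta(x)|\le\sqrt\zeta\big]+\zeta.$$
The first term has mean at most $\sqrt\zeta$ over $\theta$. Thus $\mathbb E\,s_R(h_\theta)=o(1)$.

**Noise sensitivity and balance.** Standard Gaussians with correlation $c$ differ in sign with probability $\arccos(c)/\pi\le\sqrt{(1-c)/2}$. Under noise of rate $\delta$, the correlation $\langle\phi(x),\phi(x^J)\rangle$ has mean $(1-\delta)^q\ge1-q\delta$. Jensen's inequality gives $\mathbb E\,\mathrm{NS}_\delta(h_\theta)\le\sqrt{q\delta}$. The labels are equally likely because $\theta$ is symmetric.

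**Size of the attack.** Now let $\tau$ be the attacker's patch, and take $d$ large. The $v_j$ have nonnegative integer entries that sum to $qmL$ in total. So $\tau$ has size at most $qmL\le d^{1/2+\gamma}\le N$.

Let $m_j\le qm$ be the number of ones in $c_j$. Splitting $c_j$ into its constant part and the rest,
$$|v_j|^2\le L^2m_j^2/N+Lm_j\ln^2N\le2qmL\ln^2N.$$
Given $x$ and $\Delta$, the label changes only if the standard Gaussian $p_\theta(x)$ falls in an interval of length $|p_\Delta(x)|$. Given $\Delta$, the probability of a change is therefore at most
$$\|p_\Delta\|=\lambda N^{-q/2}\prod_j|v_j|\le\kappa\Big(\frac{2q\ln^2N}{mL}\Big)^{q/2}\le d^{-q/4},$$
where the last step uses $mL\ge N^{1/2+\gamma/2}$. ∎

## F Proof of Lemma 5

We are given a $q$-uniform hypergraph whose vertices are the $d$ pixels. It is either random or has a planted clique of size $qm$. We map the two cases to the two laws in the lemma, up to $o(1)$ in total variation. As is customary, we describe the reduction over the reals, and all algorithms read their inputs to polynomially many bits (see [MW15]).

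In the planted case, let $c_j$ be the indicator of the clique in block $j$, and $m_j$ its number of ones. These have the same law as in the attack.

**Step 1: from bits to Gaussians.** Let $\mu=1/\ln N$, and let $P_1$ be $\mathcal N(\mu,1)$ conditioned to be at most $\frac13\ln N$. The conditioning removes mass $e^{-\Omega(\ln^2N)}$. The density of $P_1$ is at most $e^{1/3}(1+o(1))<2$ times the standard Gaussian density. Hence $P_0=2\,\mathcal N(0,1)-P_1$ is a probability measure. Both measures can be sampled by rejection.

For each $q$-tuple with one vertex in each block, draw from $P_1$ if it is a hyperedge and from $P_0$ otherwise. A fair bit becomes exactly $\mathcal N(0,1)$. So the resulting tensor $Y$ has law $\mathcal N(0,I)$ in the random case. In the planted case, given the clique, its law is within $o(1)$ of $\mathcal N(\mu\,c_1\otimes\cdots\otimes c_q,\,I)$.

**Step 2: spreading the clique.** Draw $M$ as in the attack. Let $\mathbf e=\phi(1,\dots,1)$, a unit vector, and set
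$$A=\frac\lambda\mu\,M^{\otimes q}\,(I-\mathbf e\mathbf e^\top).$$
The matrix $M^{\otimes q}$ is normal and has eigenvalue $L^q$ on $\mathbf e$. Its eigenvalues on $\mathbf e^\perp$ have modulus at most $L^{q-1/2}\ln N$. Therefore, for large $N$,
$$\|A\|_{\mathrm{op}}\le\kappa\,(\sqrt N/m)^q\,L^{-1/2}\ln^2N=O(N^{-\gamma/6}\ln^2N)\le1 .$$
Draw a fresh $Z\sim\mathcal N(0,I)$ and form
$$\Theta=AY+(I-AA^\top)^{1/2}Z+\kappa\mathbf e.$$
In the random case, $\Theta\sim\mathcal N(\kappa\mathbf e,I)$.

In the planted case, put $V=v_1\otimes\cdots\otimes v_q$, where $v_j=Mc_j$. Given $M$ and the clique, $\Theta$ is within $o(1)$ of a Gaussian with identity covariance and mean
$$\lambda V-\lambda L^qN^{-q/2}\Big(\prod_jm_j\Big)\mathbf e+\kappa\mathbf e=\lambda V+\kappa\Big(1-\prod_j\frac{m_j}m\Big)\mathbf e.$$
Each $m_j$ is hypergeometric with mean $m\to\infty$ and variance at most $m$. So the last term tends to zero in probability, and dropping it changes the law of $\Theta$ by $o(1)$. We may thus take $\Theta\sim\mathcal N(\lambda V,I)$ given $V$.

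**Step 3: adding the test input.** Draw a uniform $x'$. Multiply each entry of $\Theta$ by the sign of the corresponding entry of $\phi(x')$, and output the result together with $x'$. This change of signs preserves standard Gaussian noise.

In the random case the output has the law of $(\theta+\kappa\phi(x'),x')$. In the planted case it has the law of
$$\Big(\theta+\lambda\bigotimes_j\big((x')^j\odot v_j\big),\ x'\Big).$$
This is the law of $(\theta+\Delta,\tau(x))$. Indeed, given $v_1,\dots,v_q$, the input $\tau(x)$ is uniform, and it agrees with $u$ on their supports.

A test that distinguishes the two pairs would therefore detect a planted clique of size $qm=O(d^{1/2-\gamma/(3q)})$, contrary to Assumption 1. ∎
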